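# A Short Proof of Existence and Uniqueness for Hamilton-Jacobi-Bellman Equations with Time-Measurable Data and Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basco and Frankowska characterized the value function of a state constrained infinite horizon control problem as the only weak solution of its Hamilton-Jacobi-Bellman equation in a class of lower semicontinuous functions. These functions vanish at infinity, have locally absolutely continuous epigraphs and, for large times, are finite wherever the value function is. The data are measurable in time and Lipschitz in the state, and satisfy growth, convexity and outward pointing conditions. We give a self-contained proof of this theorem that needs neither neighboring feasible trajectory estimates, nor the general measurable viability theorems, nor contingent derivatives. It also shows that the two assumptions of uniformity in time in the original statement can be omitted.

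## 1 Introduction

Viscosity solutions, introduced by Crandall and Lions [8], provide a uniqueness theory for Hamilton-Jacobi-Bellman (H-J-B) equations among continuous functions. Value functions of control problems, however, are often only lower semicontinuous, and for convex Hamiltonians the theory was carried over to such functions in [4, 9]. Hamiltonians measurable in time were treated by Ishii [15] for continuous solutions. Frankowska, Plaskacz and Rzeżuchowski [14] treated lower semicontinuous ones by writing the equation in terms of normals to the epigraph.

Under state constraints, uniqueness results require some controllability at the boundary. Soner [19] used an inward pointing condition for continuous solutions, whereas discontinuous solutions were handled in [10, 13] with outward pointing conditions. In the latter framework Basco and Frankowska [2, Theorem 3.3] identified the value function $V$ of an infinite horizon problem, constrained to a closed set $A$, with the weak solution of

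$$
\begin{cases}-\partial_tW+\mathscr H(t,x,-\nabla_xW)=0\quad\text{on }(0,\infty)\times A,\\ \lim_{t\to\infty}\sup_{y\in\operatorname{dom}W(t,\cdot)}|W(t,y)|=0.\end{cases}
$$

The assumptions and the class of solutions are recalled in Section 3. Their proof passes through inequalities for contingent derivatives and calls on three substantial results from elsewhere: the measurable viability theorems of [12, 14], the infinitesimal description of trajectories of differential inclusions in [14], and the neighboring feasible trajectory theorem of [3]. Later Basco [1] considered epigraphs of locally bounded variation, and Misztela and Plaskacz [16] reduced a class of convex Hamiltonians to the theorem of [2].

The purpose of this paper is to prove that theorem directly. Two observations replace the results just listed.

The first is that no estimate on trajectories violating the constraint is needed. It is enough to approximate a *feasible* trajectory by interior ones with the same final point. We modify the control on overlapping short intervals, taken from left to right, while always solving the equation from right to left. On the current interval the old and new trajectories then start from the same point. To the left of it the old trajectory is already in the interior, so a small perturbation is harmless there. Thus no violation ever has to be repaired.

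The second is that a trajectory staying in an epigraph comes from a single minimization. We minimize the squared distance to the epigraph at time $t$ plus its integral up to time $t$. The H-J-B inequality is then a Gronwall inequality for the minimum, and the integral term forces a minimizer to stay in the epigraph at all times. No time discretization is involved, and only the Hamiltonian has to be differentiated in the sense of Lebesgue.

Several ingredients are borrowed. Applying Gronwall's lemma to the distance between a reachable set and a tube is the method of [14], see also [1, 5], and Proposition 4.6 below is the argument of [2, Appendix] written with normals. The integral of the squared distance was used as a test for viability in stochastic control in [6]. Correcting a control on part of the set of times where the velocity points the wrong way is a device of Frankowska and Mazzola [10, 11], and Lemma 4.7 is a form of a result of Rockafellar [17]. All that we need of these is proved below. Apart from elementary analysis and ordinary differential equations, we rely only on the measurable projection and selection theorem.

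Section 2 fixes the notation, Section 3 states the theorem, and Section 4 contains its proof.

## 2 Preliminaries

We write $B(x,\delta)$ for the closed Euclidean ball, $\mathbb B=B(0,1)$, and $\mu$ for the Lebesgue measure. For $S\subset\mathbb R^d$, the symbols $\operatorname{int}S$, $\partial S$, $\operatorname{co}S$, $\overline{\operatorname{co}}\,S$ and $d_S$ stand for its interior, boundary, convex hull, closed convex hull and distance function, and $S^-=\{p:\langle p,y\rangle\le0\ \forall y\in S\}$. An extended real function $\varphi$ has epigraph $\operatorname{epi}\varphi$ and is finite exactly on $\operatorname{dom}\varphi$.

For $x\in S$, the contingent cone is $T_S(x)=\{v:\liminf_{h\to0+}d_S(x+hv)/h=0\}$. We call the elements of $T_S(x)^-$ *normals* to $S$ at $x$. By compactness of the unit sphere (cf. [18, Proposition 6.5]),

$$
p\in T_S(x)^-\iff\langle p,y-x\rangle\le o(|y-x|)\quad\text{as }y\to x,\ y\in S.\tag{1}
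$$

The limiting normal cone $N_S(x)$ consists of the limits of normals at points $x_j\in S$ with $x_j\to x$. In particular, $T_S(x)^-\subset N_S(x)$.

We use the measurable projection and selection theorem in the following form [7, Theorems III.22 and III.23]. If $S\subset[0,\infty)\times\mathbb R^m$ is Lebesgue-Borel measurable, then its projection on $[0,\infty)$ is Lebesgue measurable, and there is a Lebesgue measurable function $u$ on this projection such that $(t,u(t))\in S$.

**Definition 2.1.** Let $I$ be an interval and let $E:I\rightsquigarrow\mathbb R^d$ have nonempty closed values. For a compact $K\subset\mathbb R^d$, let $e_K(s,t)$ be the infimum of all $\beta>0$ such that

$$
E(s)\cap K\subset E(t)+\beta\mathbb B\quad\text{and}\quad E(t)\cap K\subset E(s)+\beta\mathbb B.
$$

The map $E$ is *locally absolutely continuous* if, for every compact interval $J\subset I$, compact $K$ and $\varepsilon>0$, there is $\delta>0$ such that $\sum_ie_K(s_i,t_i)<\varepsilon$ for every finite family of nonoverlapping intervals $[s_i,t_i]\subset J$ of total length less than $\delta$. When $I$ is compact we omit the word "locally".

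## 3 Main Result

Let $A\subset\mathbb R^n$ be nonempty and closed, and let $U:[0,\infty)\rightsquigarrow\mathbb R^m$ be Lebesgue measurable with nonempty closed values. A *control* is a measurable function with $u(t)\in U(t)$ a.e. Let $f$ and $L$ be defined on $[0,\infty)\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R^n$ and $\mathbb R$. For $(t_0,x_0)\in[0,\infty)\times A$, the *value function* is

$$
V(t_0,x_0)=\inf\int_{t_0}^\infty L(t,x(t),u(t))\,dt.
$$

Here $\inf\emptyset=+\infty$, and the infimum is over all *feasible pairs*, that is, controls $u$ and locally absolutely continuous $x$ with

$$
x'(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(t_0)=x_0,\qquad x([t_0,\infty))\subset A.
$$

The assumptions carry the same names as in [2].

**(h)′** The maps $f(\cdot,x,\cdot)$ and $L(\cdot,x,\cdot)$ are Lebesgue-Borel measurable for every $x$. There are $\phi\in L^1([0,\infty))$ and nonnegative $c,k\in L^1_{\rm loc}([0,\infty))$ such that, for a.e. $t\ge0$, all $x,y\in\mathbb R^n$ and all $u\in U(t)$:

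- (i) $L(t,x,u)\ge\phi(t)$;
- (ii) $|f(t,x,u)|+|L(t,x,u)|\le c(t)(1+|x|)$;
- (iii) the set $(f,L)(t,x,U(t))$ is closed, and its sum with $\{0\}\times[0,\infty)$ is convex;
- (iv) $|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\le k(t)|x-y|$.

**(OPC)** There are $\eta,r>0$ and $M\ge0$ with the following property. Put

$$
N^1_{y,\eta}=\{\zeta:\ |\zeta|=1,\ \zeta\in\overline{\operatorname{co}}\,N_A(b)\text{ for some }b\in\partial A\cap B(y,\eta)\}.
$$

For a.e. $t>0$, every $y\in\partial A+\eta\mathbb B$ and every $v\in f(t,y,U(t))$ with $\inf_{\zeta\in N^1_{y,\eta}}\langle\zeta,v\rangle\le0$, some $w\in f(t,y,U(t))\cap B(v,M)$ satisfies

$$
\langle\zeta,w\rangle\ge r\quad\text{and}\quad\langle\zeta,w-v\rangle\ge r\qquad\forall\,\zeta\in N^1_{y,\eta}.
$$

**(B)** $\operatorname{dom}V\ne\emptyset$, and there are $T>0$ and $\psi\in L^1([T,\infty))$ such that $|L(t,x(t),u(t))|\le\psi(t)$ a.e. along every feasible pair starting from a point $(t_0,x_0)\in\operatorname{dom}V$ with $t_0\ge T$.

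By (h)′-(i), every feasible pair has a well-defined cost in $(-\infty,+\infty]$, and $V>-\infty$. Set

$$
H(t,x,p,q)=\sup_{u\in U(t)}\big(\langle f(t,x,u),p\rangle-qL(t,x,u)\big),\qquad\mathscr H(t,x,p)=H(t,x,p,1).
$$

**Definition 3.1** ([2]). A function $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ is a *weak solution* of the H-J-B equation if, for all $t>0$ outside a null set and all $x\in\operatorname{dom}W(t,\cdot)$,

$$
-p_t+H(t,x,-p_x,-q)\ge0\qquad\forall\,(p_t,p_x,q)\in T_{\operatorname{epi}W}(t,x,W(t,x))^-,\tag{2}
$$

with equality whenever $x\in\operatorname{int}A$.

**Theorem 3.2.** *Assume* (h)′ *and* (OPC). *Let $\mathcal W$ be the class of lower semicontinuous functions $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ such that $\operatorname{dom}V(t,\cdot)\subset\operatorname{dom}W(t,\cdot)\ne\emptyset$ for all large $t$ and*

$$
\lim_{t\to\infty}\ \sup_{y\in\operatorname{dom}W(t,\cdot)}|W(t,y)|=0.\tag{3}
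$$

*For $W\in\mathcal W$ the following are equivalent:*

*(i) $W=V$;*

*(ii) $W$ is a weak solution and $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ is locally absolutely continuous.*

*If* (B) *also holds, then $V\in\mathcal W$, so that $V$ is the one and only element of $\mathcal W$ satisfying (ii).*

**Remarks 3.3.**

(i) Theorem 3.3 of [2] has the same conclusion under a stronger hypothesis, called (h)″ there. It adds two assumptions, which require uniform local integrability of $k$ and of a bound for $(f,L)$ on $\partial A$, and bounded long-time averages of $c+k$. We do not use them.

(ii) The inclusion of domains, which is a standing hypothesis in [2, Theorem 3.3], is needed in the last assertion too. For $A=\mathbb R$, $f=0$ and $L=0$ we have $V=0$. Yet the function equal to $0$ for $x=0$ and to $+\infty$ elsewhere satisfies (3) and (ii).

## 4 Proofs

Throughout this section (h)′ is assumed. We write points of $\mathbb R^n\times\mathbb R$ as $Z=(x,z)$ and put

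$$
g=(f,-L),\qquad G(t,x)=\operatorname{co}g(t,x,U(t)),\qquad\sigma(t,x,P)=\inf_{u\in U(t)}\langle P,g(t,x,u)\rangle.
$$

For $P=(p_x,q)$ we have $\sigma(t,x,P)=-H(t,x,-p_x,-q)$. Hence the inequality in (2) reads

$$
p_t+\sigma(t,x,P)\le0.
$$

The function $\sigma$ is measurable in $t$ by the projection theorem. For a.e. $t$ the infimum defining it is attained, $G(t,x)$ is compact, and

$$
|\sigma(t,x,P)-\sigma(t,y,Q)|\le k(t)|P||x-y|+c(t)(1+|y|)|P-Q|.\tag{4}
$$

A *$G$-trajectory* is a locally absolutely continuous $Z=(x,z)$ with $Z'(t)\in G(t,x(t))$ a.e. We call it an *arc* if $Z'(t)=g(t,x(t),u(t))$ a.e. for some control $u$.

**Remarks 4.1.**

(i) A control and a value at one time determine a unique arc, both forward and backward in time. Given $T>0$ and a bounded set $K$, Gronwall's lemma shows that the $G$-trajectories on subintervals of $[0,T]$ that meet $K$ are uniformly bounded. So there is $\gamma\in L^1([0,T])$ such that, along all of them,

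$$
|Z'(t)|\le\sup_{u\in U(t)}|g(t,x(t),u)|\le\gamma(t)\quad\text{a.e.}
$$

(ii) Every sequence of $G$-trajectories on a compact interval, all meeting a fixed bounded set, has a subsequence converging uniformly to a $G$-trajectory. Indeed, (i) and Ascoli's theorem give an absolutely continuous limit $Z$. By (4) it inherits the inequalities

$$
\langle P,Z(t)-Z(s)\rangle\ge\int_s^t\sigma(\xi,x(\xi),P)\,d\xi\qquad(s<t).
$$

Differentiating them for rational $P$ and using the separation theorem, we get $Z'(t)\in G(t,x(t))$ a.e.

(iii) By the convexity in (h)′-(iii) and measurable selection, for every $G$-trajectory there is a control $u$ with $x'=f(t,x,u)$ and $z'\le-L(t,x,u)$ a.e.

The lack of continuity in time is dealt with in the next lemma.

**Lemma 4.2.** *There is a null set $C$ such that, for all $t\in(0,\infty)\setminus C$ and all $Z_0=(x_0,z_0)$ and $P$ in $\mathbb R^{n+1}$, the following hold.*

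*(i) Every $G$-trajectory with $Z(t)=Z_0$, defined on one or both sides of $t$, satisfies $|Z(s)-Z_0|=O(|s-t|)$ and*

$$
\liminf_{s\to t}\frac{\langle P,Z(s)-Z_0\rangle}{s-t}\ge\sigma(t,x_0,P).
$$

*(ii) For some arc on $[0,\infty)$ with $Z(t)=Z_0$, this quotient converges to $\sigma(t,x_0,P)$ as $s\to t$.*

*Proof.* Choose $C$ so that every $t\notin C$ satisfies (4) and is a Lebesgue point of $c$, of $k$, and of $\sigma(\cdot,x,P)$ for all rational $x,P$. By (4), such a $t$ is a Lebesgue point of $\sigma(\cdot,x,P)$ for all $x,P$. The bound $|Z'|\le c(1+|x|)$ gives $|Z(s)-Z_0|=O(|s-t|)$. The quotient is the mean value of $\langle P,Z'\rangle$ between $s$ and $t$, and

$$
\langle P,Z'(\xi)\rangle-\sigma(\xi,x_0,P)\ge-k(\xi)|P||x(\xi)-x_0|\quad\text{a.e.}
$$

This proves (i). For (ii), select a control with $\langle P,g(\xi,x_0,u(\xi))\rangle=\sigma(\xi,x_0,P)$ a.e. Along its arc the left-hand side above is also at most $k(\xi)|P||x(\xi)-x_0|$. □

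The following lemma produces the normals on which the equation will be tested.

**Lemma 4.3.** *Let $E:[t_0,T]\rightsquigarrow\mathbb R^{n+1}$ be absolutely continuous and put $D(t,Z)=\frac12d_{E(t)}(Z)^2$.*

*(i) For every $R>0$ there are $\kappa>0$ and a compact set $K$ such that, whenever $|Z_1|,|Z_2|\le R$,*

$$
|D(t,Z_1)-D(s,Z_2)|\le\kappa\big(|Z_1-Z_2|+e_K(s,t)\big).
$$

*(ii) Let $Z(\cdot)$ be a curve defined near $t\in(t_0,T)$, with $|Z(s)-Z(t)|=O(|s-t|)$. Let $Y$ be a point of $E(t)$ nearest to $Z(t)$, and $P=Z(t)-Y$. Suppose that, as $s\to t$,*

$$
\begin{aligned}\langle P,Z(s)-Z(t)\rangle&\le\lambda(s-t)+o(|s-t|),\\ D(s,Z(s))-D(t,Z(t))&\ge\theta(s-t)+o(|s-t|).\end{aligned}
$$

*Then $(\theta-\lambda,P)$ is normal to $\operatorname{graph}E$ at $(t,Y)$.*

*Proof.* Definition 2.1, applied with $K$ a single point of $E(t)$, shows that $s\mapsto d_{E(s)}(0)$ is bounded near each $t$. It is therefore bounded on $[t_0,T]$, say by $R'$. Points of $B(0,R)$ are then within distance $\kappa=R+R'$ of every $E(s)$, and their nearest points lie in $K=B(0,2R+R')$. Consequently

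$$
|d_{E(t)}(Z_1)-d_{E(s)}(Z_2)|\le|Z_1-Z_2|+e_K(s,t),
$$

and (i) follows. To prove (ii), note that for $\tilde Y\in E(s)$,

$$
\begin{aligned}D(s,Z(s))-D(t,Z(t))&\le\tfrac12|Z(s)-\tilde Y|^2-\tfrac12|P|^2\\&=\langle P,Z(s)-Z(t)\rangle-\langle P,\tilde Y-Y\rangle+O\big(|s-t|^2+|\tilde Y-Y|^2\big).\end{aligned}
$$

Hence $(\theta-\lambda)(s-t)+\langle P,\tilde Y-Y\rangle\le o(|s-t|+|\tilde Y-Y|)$, and (1) applies. □

In what follows, $y$ denotes the component in $\mathbb R^n$ of a point $Y\in\mathbb R^n\times\mathbb R$.

**Proposition 4.4.** *Let $E:[t_0,T]\rightsquigarrow\mathbb R^{n+1}$ be absolutely continuous. Suppose that for a.e. $t$ and all $Y\in E(t)$,*

$$
p_t+\sigma(t,y,P)\le0\qquad\forall\,(p_t,P)\in T_{\operatorname{graph}E}(t,Y)^-.\tag{5}
$$

*Then for every $Z_0\in E(t_0)$ there is a $G$-trajectory with $Z(t_0)=Z_0$ and $Z(t)\in E(t)$ for all $t\in[t_0,T]$.*

*Proof.* The set $\mathcal S$ of $G$-trajectories on $[t_0,T]$ starting at $Z_0$ is nonempty, and it is compact in the uniform norm by Remark 4.1-(ii). So we may define

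$$
\rho(t)=\min_{Z\in\mathcal S}\Big\{D(t,Z(t))+\int_{t_0}^tD(\xi,Z(\xi))\,d\xi\Big\}.
$$

By Lemma 4.3-(i), between times $s<t$ the expression in braces changes by at most a constant multiple of $e_K(s,t)+\int_s^t(1+\gamma)$, uniformly in $Z$. Hence $\rho$ is absolutely continuous. Also $\rho(t_0)=0$.

Fix $t\in(t_0,T)\setminus C$ at which (5) holds and $\rho$ is differentiable. Let $Z$ be a minimizer for $\rho(t)$, let $Y\in E(t)$ be nearest to $Z(t)$, and put $P=Z(t)-Y$. After time $t$, replace $Z$ by the arc of Lemma 4.2-(ii). The new $Z$ is still a minimizer for $\rho(t)$. Using Lemma 4.2-(i) for $s<t$ and Lemma 4.2-(ii) for $s>t$, we obtain

$$
\langle P,Z(s)-Z(t)\rangle\le\sigma(t,x(t),P)(s-t)+o(|s-t|).
$$

Since $Z$ competes in the definition of $\rho(s)$,

$$
\begin{aligned}D(s,Z(s))-D(t,Z(t))&\ge\rho(s)-\rho(t)-\int_t^sD(\xi,Z(\xi))\,d\xi\\&=\big(\rho'(t)-\tfrac12|P|^2\big)(s-t)+o(|s-t|).\end{aligned}
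$$

By Lemma 4.3-(ii), the vector $\big(\rho'(t)-\frac12|P|^2-\sigma(t,x(t),P),\,P\big)$ is normal to $\operatorname{graph}E$ at $(t,Y)$. Now (5) and (4) give

$$
\rho'(t)\le\tfrac12|P|^2+\sigma(t,x(t),P)-\sigma(t,y,P)\le\big(\tfrac12+k(t)\big)|P|^2\le(1+2k(t))\rho(t).
$$

Thus $\rho(T)=0$ by Gronwall's lemma. Along a minimizer for $\rho(T)$, the continuous nonnegative function $D(\cdot,Z(\cdot))$ has integral zero, so it vanishes. □

**Corollary 4.5.** *Assume* (OPC). *For every $T>0$, each point of $A\times\mathbb R$ is the final value of a $G$-trajectory on $[0,T]$ with values in $A\times\mathbb R$.*

*Proof.* The proof of Proposition 4.4 uses only the measurability, growth and Lipschitz properties of $g$ and the closedness of $g(t,x,U(t))$. We may therefore apply it to the reversed data $-g(T-t,x,u)$, $U(T-t)$ and to $E\equiv A\times\mathbb R$.

For $0<t<T$, the normals to $\operatorname{graph}E$ at $(t,Y)$ are the vectors $(0,p,0)$ with $p\in T_A(y)^-$. So (5) amounts to the existence, for a.e. $t$ and all such $y,p$, of $w\in f(t,y,U(t))$ with $\langle p,w\rangle\ge0$. Take any $v\in f(t,y,U(t))$. If $\langle p,v\rangle\ge0$, then $w=v$ will do. Otherwise $p\ne0$, hence $y\in\partial A$ and $p/|p|\in N^1_{y,\eta}$, and (OPC) provides $w$. □

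**Proposition 4.6.** *Let $E:[t_0,T]\rightsquigarrow\mathbb R^{n+1}$ be absolutely continuous. Suppose that for a.e. $t$ and all $Y\in E(t)$ with $y\in\operatorname{int}A$,*

$$
p_t+\sigma(t,y,P)\ge0\qquad\forall\,(p_t,P)\in T_{\operatorname{graph}E}(t,Y)^-.\tag{6}
$$

*If an arc satisfies $x([t_0,T])\subset\operatorname{int}A$ and $Z(T)\in E(T)$, then $Z(t_0)\in E(t_0)$.*

*Proof.* Let $u$ be the control of $Z$, and choose $\delta>0$ with $B(x(t),\delta)\subset\operatorname{int}A$ for all $t$. The function $\rho(t)=D(t,Z(t))$ is absolutely continuous by Lemma 4.3-(i), and $\rho(T)=0$. Let $Y$ and $P$ be as in Lemma 4.3-(ii). For a.e. $t$, that lemma shows that $(\rho'(t)-\langle P,Z'(t)\rangle,P)$ is normal to $\operatorname{graph}E$ at $(t,Y)$. If moreover $\rho(t)\le\delta^2/2$, then $y\in\operatorname{int}A$, and (6) yields

$$
\rho'(t)\ge\langle P,Z'(t)\rangle-\sigma(t,y,P)\ge\langle P,g(t,x(t),u(t))-g(t,y,u(t))\rangle\ge-2k(t)\rho(t).
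$$

By Gronwall's lemma, $\rho$ vanishes on every interval $[s,T]$ on which $\rho\le\delta^2/2$. Being continuous, it vanishes on $[t_0,T]$. □

We turn to the approximation by interior arcs. With $\eta$ as in (OPC) and $a\in\partial A$, put

$$
\mathcal N_a=\{\zeta:\ |\zeta|=1,\ \zeta\in T_A(b)^-\text{ for some }b\in\partial A\cap B(a,\eta/2)\},\qquad\nu_a(v)=\inf_{\zeta\in\mathcal N_a}\langle\zeta,v\rangle.
$$

If $x\in B(a,\eta/4)\setminus A$ and $b$ is a point of $A$ nearest to $x$, then $(x-b)/|x-b|\in\mathcal N_a$. In particular $\mathcal N_a\ne\emptyset$, and $\nu_a$ is $1$-Lipschitz. Note also that $\mathcal N_a\subset N^1_{y,\eta}$ for all $y\in B(a,\eta/2)$.

**Lemma 4.7.** *If $a\in\partial A$, $y\in A$, $|y-a|+|v|<\eta/4$ and $\nu_a(v)>0$, then $y-v\in\operatorname{int}A$.*

*Proof.* Let $s\in(0,1)$ be a point of differentiability of the Lipschitz function $d(s)=d_A(y-sv)$. If $d(s)=0$, then $d'(s)=0$. Otherwise let $b\in A$ be nearest to $y-sv$. The function $\xi\mapsto|y-\xi v-b|$ touches $d$ from above at $s$, so $d'(s)=-\langle\zeta,v\rangle<0$, where $\zeta=(y-sv-b)/d(s)\in\mathcal N_a$. Hence $d(1)\le d(0)=0$, that is, $y-v\in A$. The hypotheses persist under small changes of $v$, so $y-v\in\operatorname{int}A$. □

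**Proposition 4.8.** *Assume* (OPC). *Every arc $\bar Z$ on $[t_0,T]$ with $\bar x([t_0,T])\subset A$ is a uniform limit of arcs $Z_j$ with $Z_j(T)=\bar Z(T)$ and $x_j([t_0,T))\subset\operatorname{int}A$.*

*Proof.* For $\tau\in[t_0,T]$, let $\mathcal A_\tau$ be the set of arcs on $[t_0,T]$ such that

$$
Z(T)=\bar Z(T),\qquad x([t_0,T])\subset A,\qquad x([t_0,\tau))\subset\operatorname{int}A.
$$

Take $\gamma$ from Remark 4.1-(i) with $K=\{\bar Z(T)\}$. Choose $\delta>0$ such that every interval $J\subset[t_0,T]$ of length at most $2\delta$ satisfies

$$
\int_J\gamma<\frac\eta{12},\qquad M\Big(\exp\int_Jk-1\Big)<r.\tag{7}
$$

We claim that $\mathcal A_\tau$ lies in the uniform closure of $\mathcal A_\beta$, where $\beta=\min\{\tau+\delta,T\}$. Since $\bar Z\in\mathcal A_{t_0}$, finitely many applications of the claim prove the proposition.

Let $Z\in\mathcal A_\tau$ have control $u$, and put $\alpha=\max\{\tau-\delta,t_0\}$ and $J=[\alpha,\beta]$. If $x(J)$ does not meet $\partial A$, then $Z\in\mathcal A_\beta$ already. Otherwise fix $a\in x(J)\cap\partial A$, so that $x(J)\subset B(a,\eta/12)$, and let

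$$
\Gamma=\{t\in J:\nu_a(x'(t))\le0\},\qquad\Gamma_\varepsilon=\{t\in\Gamma:\mu(\Gamma\cap[t,\beta])\le\varepsilon\}\quad(\varepsilon>0).
$$

By (OPC) and measurable selection, there is a control $\hat u$ on $\Gamma$ such that $w(t)=f(t,x(t),\hat u(t))$ satisfies

$$
|w-x'|\le M,\qquad\nu_a(w-x')\ge r\qquad\text{a.e. on }\Gamma.\tag{8}
$$

Let $u_\varepsilon$ equal $\hat u$ on $\Gamma_\varepsilon$ and $u$ elsewhere, and let $Z_\varepsilon$ be its arc with $Z_\varepsilon(T)=Z(T)$. As $\mu(\Gamma_\varepsilon)\le\varepsilon$, Gronwall's lemma gives

$$
\|Z_\varepsilon-Z\|_\infty\le2\exp\Big(\int_{t_0}^Tk\Big)\int_{\Gamma_\varepsilon}\gamma\ \longrightarrow\ 0\qquad(\varepsilon\to0).
$$

We show that $Z_\varepsilon\in\mathcal A_\beta$ for small $\varepsilon$. On $[\beta,T]$ we have $Z_\varepsilon=Z$. If $\alpha>t_0$, then $\alpha<\tau$ and $x([t_0,\alpha])$ is a compact subset of $\operatorname{int}A$, so $x_\varepsilon([t_0,\alpha])\subset\operatorname{int}A$ for small $\varepsilon$. It remains to consider $t\in[\alpha,\beta)$. Put

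$$
\ell=\mu(\Gamma_\varepsilon\cap[t,\beta])=\min\{\varepsilon,\mu(\Gamma\cap[t,\beta])\}.
$$

If $\ell=0$, then $u_\varepsilon=u$ and $\nu_a(x')>0$ a.e. on $[t,\beta]$. Thus $x_\varepsilon(t)=x(\beta)-v$, where $v=\int_t^\beta x'$ satisfies $|v|<\eta/12$ and $\nu_a(v)\ge\int_t^\beta\nu_a(x')>0$. By Lemma 4.7, $x_\varepsilon(t)\in\operatorname{int}A$.

If $\ell>0$, consider, for $s\in[t,\beta]$,

$$
v(s):=x(s)-x_\varepsilon(s)=\int_{\Gamma_\varepsilon\cap[s,\beta]}(w-x')\,d\xi+\int_s^\beta\big(f(\xi,x_\varepsilon,u_\varepsilon)-f(\xi,x,u_\varepsilon)\big)\,d\xi.
$$

By (8), $|v(s)|\le M\ell+\int_s^\beta k|v|$, and so $|v(s)|\le M\ell\exp\int_s^\beta k$. Using (8) and (7) we get

$$
\nu_a(v(t))\ge r\ell-\int_t^\beta k|v|\ge r\ell-M\ell\Big(\exp\int_Jk-1\Big)>0.
$$

Moreover $|x(t)-a|+|v(t)|\le3\int_J\gamma<\eta/4$. By Lemma 4.7, $x_\varepsilon(t)=x(t)-v(t)\in\operatorname{int}A$. □

The last proposition collects what we need about $V$.

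**Proposition 4.9.** *Put $E(t)=\operatorname{epi}V(t,\cdot)$.*

*(i) If a $G$-trajectory on $[s,t]$ satisfies $x([s,t])\subset A$ and $Z(t)\in E(t)$, then $Z(s)\in E(s)$.*

*(ii) $V$ is lower semicontinuous, and for every $t\ge0$ and $Z_0\in E(t)$ there is a $G$-trajectory with $Z(t)=Z_0$ and $Z(s)\in E(s)$ for all $s\ge t$.*

*(iii) $V$ is a weak solution.*

*(iv) If* (OPC) *holds and $\operatorname{dom}V\ne\emptyset$, then $E$ is locally absolutely continuous.*

*Proof.* (i) Take the control of Remark 4.1-(iii) on $[s,t]$ and continue with any feasible pair from $(t,x(t))$. This gives $V(s,x(s))\le z(s)-z(t)+V(t,x(t))\le z(s)$.

(ii) Let $(t,Z_0)$ belong to the closure of $\operatorname{epi}V$. It is a limit of points $(t_j,y_j,v_j)$ with $v_j>V(t_j,y_j)$. Choose a feasible pair from $(t_j,y_j)$ of cost less than $v_j$, extend its control to $[0,\infty)$, and let $Z_j$ be the corresponding arc with $Z_j(t_j)=(y_j,v_j)$. By (h)′-(i),

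$$
x_j(s)\in A,\qquad z_j(s)\ge\int_s^\infty\phi\qquad\forall\,s\ge t_j.
$$

By Remark 4.1-(ii) and a diagonal argument, a subsequence converges locally uniformly to a $G$-trajectory $Z$. It satisfies $Z(t)=Z_0$ and has the same two properties for $s\ge t$. With the control $u$ of Remark 4.1-(iii), for $t\le s\le T$,

$$
z(s)\ge\int_s^TL(\xi,x,u)\,d\xi+z(T)\ge\int_s^TL(\xi,x,u)\,d\xi+\int_T^\infty\phi.
$$

Letting $T\to\infty$, we find $z(s)\ge V(s,x(s))$ for all $s\ge t$. The case $s=t$ shows that $\operatorname{epi}V$ is closed.

(iii) Let $t\in(0,\infty)\setminus C$, $x_0\in\operatorname{dom}V(t,\cdot)$ and $Z_0=(x_0,V(t,x_0))$, and let $(p_t,P)$ be normal to $\operatorname{epi}V$ at $(t,Z_0)$. By (1) and Lemma 4.2-(i), every $G$-trajectory with $Z(t)=Z_0$ satisfies

$$
p_t(s-t)+\langle P,Z(s)-Z_0\rangle\le o(|s-t|)\qquad\text{as }s\to t\text{ with }Z(s)\in E(s).\tag{9}
$$

Apply (9) to the trajectory of (ii) and let $s\to t+$. Lemma 4.2-(i) gives $p_t+\sigma(t,x_0,P)\le0$. If $x_0\in\operatorname{int}A$, then by (i) the arc of Lemma 4.2-(ii) satisfies $Z(s)\in E(s)$ for $s<t$ close to $t$. Dividing (9) by $s-t<0$ and letting $s\to t-$, we get $p_t+\sigma(t,x_0,P)\ge0$.

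(iv) By Corollary 4.5, (i) and (ii), through every point of $\operatorname{epi}V$ passes a $G$-trajectory with $Z(s)\in E(s)$ for all $s\ge0$. Hence the closed sets $E(s)$ are all nonempty. Moreover $e_K(s,t)\le\int_s^t\gamma$ for $0\le s\le t\le T$, where $\gamma$ is associated with $K$ and $T$ by Remark 4.1-(i). □

*Proof of Theorem 3.2.* If $W=V$ belongs to $\mathcal W$, then $\operatorname{dom}V\ne\emptyset$, and statement (ii) follows from Proposition 4.9-(iii) and (iv).

Conversely, let $W\in\mathcal W$ satisfy (ii) and put $E(t)=\operatorname{epi}W(t,\cdot)$, so that $\operatorname{graph}E=\operatorname{epi}W$. Upward translations map $\operatorname{epi}W$ into itself. By (1), a normal at any of its points $(t,y,v)$ is therefore also a normal at $(t,y,W(t,y))$. Hence $E$ satisfies (5) and (6).

We first prove that $V\le W$. Let $(t_0,x_0)\in\operatorname{dom}W$. Applying Proposition 4.4 on successive unit intervals, we obtain a $G$-trajectory starting from $(x_0,W(t_0,x_0))$ with $Z(t)\in E(t)$ for all $t\ge t_0$. In particular $x(t)\in\operatorname{dom}W(t,\cdot)\subset A$. With the control $u$ of Remark 4.1-(iii), the pair $(x,u)$ is feasible and

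$$
W(t,x(t))\le z(t)\le W(t_0,x_0)-\int_{t_0}^tL(s,x(s),u(s))\,ds.
$$

The left-hand side tends to $0$ by (3), so $V(t_0,x_0)\le W(t_0,x_0)$.

Next we prove that $W\le V$. Let $(t_0,x_0)\in\operatorname{dom}V$, let $(x,u)$ be any feasible pair from $(t_0,x_0)$ of finite cost, and let $\varepsilon>0$. Consider the arc $Z=(x,z)$ with

$$
z(t)=\varepsilon+\int_t^\infty L(s,x(s),u(s))\,ds.
$$

Since $z(t)\to\varepsilon$ and $W\in\mathcal W$, there is $T>t_0$ such that

$$
\sup_{y\in\operatorname{dom}V(T,\cdot)}W(T,y)<z(T).\tag{10}
$$

Let $Z_j\to Z$ be the arcs given by Proposition 4.8 on $[t_0,T+1]$. Following $x_j$ on $[T,T+1]$ and $x$ afterwards is feasible and has finite cost, so $x_j(T)\in\operatorname{dom}V(T,\cdot)$. By (10), $Z_j(T)\in E(T)$ for large $j$. As $x_j([t_0,T])\subset\operatorname{int}A$, Proposition 4.6 yields $Z_j(t_0)\in E(t_0)$. The set $E(t_0)$ is closed, hence

$$
W(t_0,x_0)\le z(t_0)=\varepsilon+\int_{t_0}^\infty L(s,x(s),u(s))\,ds.
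$$

Taking the infimum over $\varepsilon$ and $(x,u)$ gives $W(t_0,x_0)\le V(t_0,x_0)$. Thus $W=V$.

Finally, assume (B). By Proposition 4.9-(ii) and (iv), $V$ is lower semicontinuous and $\operatorname{dom}V(t,\cdot)\ne\emptyset$ for all $t$. For large $t$ and all $y\in\operatorname{dom}V(t,\cdot)$ we have $|V(t,y)|\le\int_t^\infty\psi$, so $V$ satisfies (3). Therefore $V\in\mathcal W$. □
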